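\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcounter{remctr}
\numberwithin{remctr}{section}
\newenvironment{rem}{\par\vskip1mm\refstepcounter{remctr}\textbf{Remark \theremctr}\ }{\hfill$\diamond$\par}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}
\title{Consistency and Unboundedness of Bridge Divergences\\ through One-Sided Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bridge divergences of Kuchibhotla, Mukherjee and Basu interpolate between the density power divergence and its logarithmic version. Two theorems of these authors describe the global minimizer of the sample objective. It is strongly consistent on a compact parameter space, while in location-scale models the objective is unbounded below. We give a short, self-contained proof of each. Consistency follows from one application of Wald's envelope argument, with no uniform law of large numbers, Lipschitz estimate or argmin theorem. The same proof covers the logarithmic end of the bridge, where uniform convergence can fail, without the extra assumption originally imposed there. Unboundedness follows from the fact that a function is somewhere at least as large as its mean, and the hypothesis that the base density is positive at the origin is not needed.
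\end{abstract}

\section{Introduction}\label{sec:intro}
A common way to protect a parametric fit against outliers is to weight each observation by a power $\alpha$ of its model density. The density power divergence (DPD) of \cite{bhhj98} works in this way, as does the logarithmic density power divergence (LDPD) studied by \cite{jhhb01} and \cite{fe08}. \cite{kmb}, referred to below as KMB, joined the two by the bridge density power divergences (BDPD). These carry a second parameter $\lambda\in[0,1]$, with the LDPD at $\lambda=0$ and the DPD at $\lambda=1$.

KMB prove two main results about the global minimizer of the sample objective. Their Theorem 3.1 gives its strong consistency for $\lambda>0$ under compactness, domination and continuity conditions. Their Theorem 5.1 shows that, for $\alpha>0$ and $\lambda<1$, the objective has infimum $-\infty$ over a location-scale family. (The numbering is that of their arXiv version.) Since they do not single out one theorem, we treat both.

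The consistency proof of KMB starts from the uniform strong law in \citet[Theorem 16(a)]{ferg}. It passes this through the logarithm by a Lipschitz bound, and then applies the argmin theorem in \citet[Theorem 5.7]{vdv}. Among later works, \cite{roy26} cover a larger family of divergences, but they assume three derivatives in the parameter and obtain a consistent sequence of roots of the estimating equation. \cite{kob25} shows that the bridge objective is an increasing transform of a sample average, to which general theorems on $M$-estimators could then be applied.

Our consistency proof goes back to the idea of \cite{wald}, which is to replace a function by its supremum over a small ball of parameters. \cite{hess} develops this one-sided approach through epi-convergence. The closest earlier work is that of \cite{js06}, who prove consistency for the DPD, whose objective is already an average, under upper semicontinuity. We claim no novelty for Wald's idea. Our observation is that it applies directly to the bridge objective, because that objective is monotone in each of the two integrals it contains.

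The contributions of this paper are the following.
\begin{enumerate}
\item We derive the consistency theorem from Fatou's lemma, dominated convergence and the ordinary strong law. One argument serves for every $\alpha\ge0$ and $\lambda\in[0,1]$.
\item We derive the unboundedness theorem from one inequality, whose constants do not depend on the base density.
\end{enumerate}

Section \ref{sec:setup} fixes the notation. Sections \ref{sec:cons} and \ref{sec:unb} contain the two proofs, each followed by a comparison with the original. Section \ref{sec:con} concludes.

\section{The Bridge Objective Function}\label{sec:setup}
Let $X_1,X_2,\ldots$ be independent with common distribution $G$. The density $g$ of $G$ and the model densities $f_\theta$, $\theta\in\Theta$, are taken with respect to a $\sigma$-finite measure $\nu$. Write $Ph=\int h\,dG$, $P_nh=n^{-1}\sum_{i=1}^nh(X_i)$ and $\bl=1-\lambda$. Put
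\[
t_1(\theta)=\int f_\theta^{1+\alpha}\,d\nu\in(0,\infty],\qquad
\psi(t)=\frac1{\bl}\log(\lambda+\bl t),
\]
where $\psi$ takes its limiting form $\psi(t)=t-1$ at $\lambda=1$. Define
\[
\begin{array}{lll}
\varphi_\theta=f_\theta^\alpha,& H(a,b)=\psi(a)-\left(1+\frac1\alpha\right)\psi(b),&\text{if }\alpha>0,\\[1mm]
\varphi_\theta=\log f_\theta,& H(a,b)=-b,&\text{if }\alpha=0.
\end{array}
\]
Here $a\in(0,\infty]$ and $b$ is real, with $b\ge0$ when $\alpha>0$. The population and sample objectives are
\begin{equation}\label{eq:obj}
M(\theta)=H(t_1(\theta),P\varphi_\theta),\qquad M_n(\theta)=H(t_1(\theta),P_n\varphi_\theta).
\end{equation}
The BDPD between $g$ and $f_\theta$ is $M(\theta)$ plus a term free of $\theta$. A minimum BDPD estimator $\hat\theta_n$ is a measurable function of $X_1,\ldots,X_n$ that minimizes $M_n$.

On the stated domain $\psi(a)>-\infty$ and $\psi(b)<\infty$. Hence, in every case,
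\begin{quote}
$H$ is a continuous map into $(-\infty,\infty]$, non-decreasing in $a$ and non-increasing in $b$.
\end{quote}
The next section uses nothing else about $H$.

\section{Consistency of Minimum BDPD Estimators}\label{sec:cons}
The conditions below are those of KMB, whose Theorem 3.1 is the case $\alpha\le1$, $\lambda>0$.

\begin{thm}[Consistency]\label{thm:cons}
Fix $\alpha\ge0$ and $\lambda\in[0,1]$, and assume the following.
\begin{enumerate}[label=\bfseries(C\arabic*)]
\item The metric space $\Theta$ is compact.
\item For some $K$ with $PK<\infty$, we have $|\varphi_\theta|\le K$ for all $\theta$.
\item For each $\theta$, the map $\eta\mapsto f_\eta(x)$ is continuous at $\theta$ for all $x$ outside a $\nu$-null set, which may depend on $\theta$. Moreover, $M$ has a unique minimizer $\theta_g$.
\end{enumerate}
Then $\hat\theta_n\to\theta_g$ almost surely.
\end{thm}

The proof uses the envelopes $h_U=\sup_{\eta\in U}\varphi_\eta$ of open balls $U$. Suppose that $f_\theta(x)$ is continuous in $\theta$ for every $x$, as the uniform law cited by KMB requires. Then $h_U$ is a supremum over a countable dense subset of $U$, and so it is measurable. We write the proof for measurable envelopes, and Section \ref{sec:meas} removes this proviso.

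\begin{proof}
Fix $\theta\ne\theta_g$. Since $M(\theta_g)<H(t_1(\theta),P\varphi_\theta)$ and $H$ is continuous, there are numbers $0<a<t_1(\theta)$ and $b>P\varphi_\theta$ with $M(\theta_g)<H(a,b)$. A small enough open ball $U$ centred at $\theta$ satisfies
\begin{equation}\label{eq:ball}
t_1>a\ \text{ on }U\qquad\text{and}\qquad Ph_U<b.
\end{equation}
The first inequality holds because (C3) and Fatou's lemma give $\liminf_k t_1(\theta_k)\ge t_1(\theta)$ whenever $\theta_k\to\theta$. The second holds by dominated convergence, because $|h_U|\le K$ and $h_U\to\varphi_\theta$ almost everywhere as $U$ shrinks.

Apply the strong law to $h_U$ and $\varphi_{\theta_g}$. Almost surely, $P_nh_U<b$ and $M_n(\theta_g)<H(a,b)$ for all large $n$. For such $n$, the monotonicity of $H$ gives
\begin{equation}\label{eq:key}
M_n(\eta)\ge H(a,P_nh_U)\ge H(a,b)>M_n(\theta_g)\qquad\text{for all }\eta\in U,
\end{equation}
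so $\hat\theta_n\notin U$. For each integer $k\ge1$, finitely many such balls cover the compact set $\{\theta:d(\theta,\theta_g)\ge1/k\}$. Almost surely, therefore, $\hat\theta_n$ visits each of these countably many sets only finitely often.
\end{proof}

\begin{rem}
The original proof, once its citations are unfolded, has four parts. The uniform strong law is proved by centring $\varphi_\theta$ and running the envelope argument twice, from above and from below. A Lipschitz bound then transfers uniform convergence to $M_n$. Next, the minimum of $M$ must be shown to be well separated; KMB leave this implicit, and it takes Fatou's lemma and a further use of compactness. Last comes the argmin theorem, applied along sample paths. The proof above runs the envelope argument once, uses Fatou's lemma once, and needs none of the other steps.
\end{rem}

\begin{rem}
For $\lambda=0$, KMB (Remark 3.2) add the assumption $\inf_\theta P f_\theta^\alpha>0$ to retain uniform convergence. Without it, uniform convergence can indeed fail. Take $\alpha>0$, $\lambda=0$ and $\Theta=[0,1]$, let $f_\theta$ be the uniform density on $[\theta,\theta+1]$, and let $g=f_0$. Then
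\[
M(\theta)=-\left(1+\frac1\alpha\right)\log(1-\theta),
\]
and (C1)--(C3) hold with $K=1$ and $\theta_g=0$. For $\max_iX_i<\theta<1$ we have $M_n(\theta)=\infty$ and $M(\theta)<\infty$. Thus $\sup_{\theta<1}|M_n(\theta)-M(\theta)|=\infty$ almost surely for every $n$, although Theorem \ref{thm:cons} applies.
\end{rem}

\subsection{Measurability}\label{sec:meas}
If the null set in (C3) varies with $\theta$, the measurability of $h_U$ is no longer automatic. The statement of KMB allows such null sets, but the uniform law they cite does not, so this subsection has no counterpart in their proof.

We restrict the observations to the set $\{K<\infty\}$, which has probability one. Let $h$ be any function with $|h|\le K$. Among the measurable $v$ with $-K\le v\le h$, choose a sequence along which $Pv$ tends to its supremum, and let $h_*$ be the pointwise supremum of that sequence. Then $h_*$ belongs to the same class and has the largest mean in it. Every measurable $v\le h$ therefore satisfies $v\le h_*$ $G$-almost everywhere, since otherwise $\max(v,h_*)$ would have a larger mean. The following fact belongs to the standard theory of measurable covers \citep[Chapter 3]{dudley}.

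\begin{lem}\label{lem:minor}
Let $Z$ be measurable, with $-\infty\le Z(x_1,\ldots,x_n)\le\sum_{i=1}^nh(x_i)$ everywhere. Then $Z\le\sum_{i=1}^nh_*(x_i)$ holds $G^n$-almost everywhere.
\end{lem}
\begin{proof}
The case $n=1$ was just noted. For $n>1$, let $Z'(x_2,\ldots,x_n)$ be the $G$-essential supremum of $Z-h_*(x_1)$ over $x_1$. By Fubini's theorem, $Z'$ is measurable and $Z\le h_*(x_1)+Z'$ almost everywhere. Fix $x_2,\ldots,x_n$ and apply the case $n=1$ to $x_1\mapsto Z-\sum_{i\ge2}h(x_i)$. This shows that $Z'\le\sum_{i\ge2}h(x_i)$ everywhere, and induction finishes the proof.
\end{proof}

Now return to the proof of Theorem \ref{thm:cons}. We have $(h_U)_*\le h_U\le K$, and $h_U\to\varphi_\theta$ almost everywhere as $U$ shrinks. By the reverse Fatou lemma, we can choose $U$ so that \eqref{eq:ball} holds with $(h_U)_*$ in place of $h_U$. Consider the measurable event
\[
A_n=\{\hat\theta_n\in U,\ M_n(\theta_g)<H(a,b)\}.
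\]
On $A_n$ we have $P_nh_U\ge b$, since otherwise \eqref{eq:key} would contradict the minimality of $\hat\theta_n$. Apply Lemma \ref{lem:minor} with $Z=nb$ on $A_n$ and $Z=-\infty$ elsewhere. It gives $P_n(h_U)_*\ge b$ almost surely on $A_n$. By the strong law for $(h_U)_*$, almost surely only finitely many $A_n$ occur. Since $M_n(\theta_g)<H(a,b)$ eventually, we again have $\hat\theta_n\notin U$ for all large $n$. The covering step is unchanged, so Theorem \ref{thm:cons} holds as stated.

\section{Unboundedness in Location-Scale Families}\label{sec:unb}
Consistency came from an upper bound on $P_n\varphi_\theta$, and unboundedness comes from a lower bound. Let $f$ be a Lebesgue density on $\mathbb R$, and let
\[
f_\theta(x)=\frac1\sigma f\left(\frac{x-\mu}{\sigma}\right),\qquad\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty).
\]
We assume $\int f^{1+\alpha}<\infty$. This is implicit in KMB, since otherwise the objective is $+\infty$ at every $\theta$. Their Theorem 5.1 is the following statement with the added hypothesis $f(0)>0$.

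\begin{thm}[Unboundedness]\label{thm:unb}
Let $\alpha>0$ and $0\le\lambda<1$. For all real $X_1,\ldots,X_n$,
\[
\inf_{\theta\in\Theta}\left[\log\left(\lambda+\bl\int f_\theta^{1+\alpha}\right)-\left(1+\frac1\alpha\right)\log\left(\lambda+\bl P_nf_\theta^\alpha\right)\right]=-\infty.
\]
\end{thm}
\begin{proof}
Fix $\sigma$. The number $t=\int f_\theta^{1+\alpha}=\sigma^{-\alpha}\int f^{1+\alpha}$ is the mean of $f_\theta^\alpha$ under $f_\theta$, so $f_\theta^\alpha\ge t$ at some point. Choose $\mu$ to move that point to $X_1$. Then $\lambda+\bl P_nf_\theta^\alpha\ge(\lambda+\bl t)/n$, so the bracket is at most
\begin{equation}\label{eq:bound}
\left(1+\frac1\alpha\right)\log n-\frac1\alpha\log(\lambda+\bl t).
\end{equation}
This tends to $-\infty$ as $\sigma\downarrow0$.
\end{proof}

\begin{rem}
The idea of shrinking the density onto one observation and discarding the others is taken from KMB, and it is classical for normal mixtures \citep{kw56}. KMB set $\mu=X_j$, expand both logarithms in $\sigma$, and collect powers of $\sigma$ and a constant involving $f(0)$. Choosing $\mu$ by averaging lets us compare the arguments of the two logarithms directly. This removes that calculation, along with the hypothesis on $f(0)$. The original proof is already short, so the saving here is modest.
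\end{rem}

\begin{rem}
The bound \eqref{eq:bound} uses only translations. Hence the conclusion holds for every translation-invariant family of densities on $\mathbb R^d$ on which $t_1$ is finite and unbounded, such as the multivariate normal family. The bound can also be attained. Let $\lambda=0$, let $f$ be uniform on $[0,1]$, and let the observations be more than $\sigma$ apart. No translate covers two observations, so the minimum of the bracket over $\mu$ equals \eqref{eq:bound}.
\end{rem}

\section{Concluding Remarks}\label{sec:con}
The bridge objective depends on the data through a single average, and it decreases in that average. Bounding the average above by a local envelope gives consistency, and bounding it below by one well-placed observation gives unboundedness. Since the first argument uses only the continuity and monotonicity of $H$, it applies to any continuous increasing function $\psi$ on $(0,\infty)$, extended to the endpoints by limits. In particular, it covers the functional density power divergences of \cite{ray23} generated by such functions. We have not revisited the asymptotic normality, the Pythagorean relation or the root selection algorithm of KMB.

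\end{document}
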